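\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Approximating the One-Shot Capacity of Discrete Channels at a Typical Error Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The one-shot capacity of a discrete channel is the number of bits that a single channel use can carry with error probability at most $\eps$. For a fixed $\eps$ and a channel with $n$ inputs, it is NP-hard to avoid losing $\Omega(\log n)$ of these bits. The channels that force such a loss, however, are tuned to the value of $\eps$. This suggests a question: how much must an efficient code designer lose at a typical error level? We answer it up to a vanishing term. If $\eps$ is drawn from a fixed bounded density, then polynomial time suffices for an expected loss of at most $\log\ln n-h+o(1)$ bits, where $h$ is the differential entropy of $-\ln(1-\eps)$. Unless P${}={}$NP, this guarantee cannot be improved by any positive constant. The answer is the same for maximum and for average error. The algorithms rest on two coding theorems, each of which achieves an integral of a linear programming converse over all smaller error levels. For average error and codes with at most $n$ messages, the same expression is also the largest possible expected gain from shared entanglement.
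\end{abstract}

\section{Introduction}

Costa, Langberg and Barros~\cite{clb} studied the number $C_\eps$ of bits that can be sent in one use of a channel with error probability at most $\eps$. For maximum error, they expressed $C_\eps$ through the independence number of a graph $G_\eps$, and they proved that it is NP-hard to compute. Two features of their work point in opposite directions. Their motivating example shows that $C_\eps$ can climb from $0$ to $\log n$, where $n$ is the number of inputs, within an arbitrarily short range of $\eps$. One might therefore suspect that the difficulty is confined to a few critical error levels. On the other hand, their reduction produces one channel that is hard for all $\eps<1/3$ at once. We ask how hard a single channel can be at many error levels simultaneously or, in other words, how well the whole curve $\eps\mapsto C_\eps$ can be approximated.

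The standard one-shot bounds~\cite{rww,ppv,wr} compare two error levels. A converse at level $t$ yields a code at level $\eps>t$, at a cost of order $\log\frac{1}{\eps-t}$ bits. For average error, Barman and Fawzi~\cite{bf} found the tight comparison of this kind between greedy codes and the meta-converse of~\cite{ppv}, which is a linear program~\cite{matthews}. They also showed that $1-1/e$ is the optimal approximation ratio for the success probability when the number of messages is given. Since the converse is monotone in $t$, a pigeonhole argument turns two-level comparisons into a loss of $O(\log\log n)$ bits at most error levels. These results do not say whether a loss that grows with $n$ is necessary, and the bounds are not sharp on the curves that turn out to be extremal. Elkayam and Feder~\cite{ef} write the random coding bound as an integral of the meta-converse for a fixed input distribution. In our problem, the best input distribution changes with the error level.

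The closest question that we know of is the budget-smoothed analysis of Rubinstein and Zhao~\cite{rz}. They randomize the cardinality constraint in submodular maximization, and prove that the greedy algorithm has the optimal expected ratio, up to an arbitrarily small constant. We randomize the required value per element and measure the cardinality. This calls for controlling the value to relative precision $o(1/\log n)$ over a polynomial range of sizes. In addition, the submodular formulation does not cover maximum error.

This paper contributes the following.
\begin{itemize}
\item {\it Approximation Threshold:} For $\eps$ drawn from a fixed bounded density, the best expected loss that can be guaranteed in polynomial time is $\log\ln n-h+o(1)$ bits, unless P${}={}$NP. For uniform $\eps$, this says that the area between the capacity curve and the curve of the constructed codes is $\log\frac{\ln n}{e}+o(1)$ in the worst case.
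\item {\it Integrated Coding Theorems:} For each error criterion, we show that a weighted integral of a converse over all levels $t<\eps$ is an achievable code size at level $\eps$. For maximum error, the converse is a fractional packing number of the graph $G_t$ of~\cite{clb}.
\item {\it Simultaneous Hardness:} We construct channels that are hard by a factor of order $\log n$ at all error levels in an interval, with the optimal constant. For the interval $[0,1/3)$ of~\cite{clb}, the factor is $\log_{3/2}n$ to first order.
\item {\it Assisted Communication:} With no complexity assumption, $\log\ln n-h+o(1)$ is the largest expected gain from entanglement or from non-signalling assistance (for average error and at most $n$ messages).
\end{itemize}

Section~\ref{sec:problem} sets up the problem and states the main theorem, and Section~\ref{sec:fixed} treats a fixed error level for comparison. The coding theorem for maximum error is in Section~\ref{sec:max}, the hardness result in Section~\ref{sec:hard}, and the coding theorem for average error in Section~\ref{sec:avg}. Section~\ref{sec:random} combines them, and Section~\ref{sec:conclu} closes with open questions.

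\section{Problem Statement}
\label{sec:problem}

A channel has finite alphabets $\cX$ and $\cY$ and transition probabilities $W(y|x)$. We put $n=|\cX|$ and $W(D|x)=\sum_{y\in D}W(y|x)$. Algorithms receive $W$ as an explicit matrix of rationals. We write $\log$ for the binary logarithm and $\ell=\ln n$. Asymptotic notation refers to $n\to\infty$.

\begin{definition}[\cite{clb}]
A {\it code} consists of a codebook $S\subseteq\cX$ and a decoder $\gamma:\cY\to S$. Its size is $|S|$. Its {\it maximum error} and {\it average error} are the maximum and the mean of $1-W(\gamma^{-1}(x)|x)$ over $x\in S$. For $\eps\in[0,1)$, let $M_\eps$ and $\bar M_\eps$ be the largest sizes of codes whose maximum, respectively average, error is at most $\eps$. The {\it one-shot capacities} are $C_\eps=\log M_\eps$ and $\bar C_\eps=\log\bar M_\eps$.
\end{definition}

Clearly $M_\eps\le\bar M_\eps$. Maximum likelihood decoding minimizes the average error, so $S$ admits average error at most $\eps$ if and only if
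\begin{equation}\label{eq:f}
f(S):=\sum_{y\in\cY}\max_{x\in S}W(y|x)\ \ge\ (1-\eps)|S|.
\end{equation}

Next we say what it means to approximate the whole curve.

\begin{definition}
Fix one of the two error criteria. A {\it designer} is a deterministic polynomial-time algorithm that reads a channel and outputs a list of codes, including one of size $1$. Let $A_\eps$ be the largest size of a listed code with error at most $\eps$. The {\it ratio} of the designer at $\eps$ is $M_\eps/A_\eps$ for maximum error, and $\bar M_\eps/A_\eps$ for average error. Its {\it loss} at $\eps$ is the logarithm of the ratio.
\end{definition}

An algorithm that takes $\eps$ as an input becomes a designer when it is run on a polynomial grid of error levels.

\begin{definition}
For a bounded probability density $\varphi$ on $[0,1)$ and $\eps$ drawn from $\varphi$, let
$$h_\varphi=-\E\log\big((1-\eps)\varphi(\eps)\big).$$
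This is the differential entropy, in bits, of $-\ln(1-\eps)$. It is finite, and it equals $\log e$ for the uniform density.
\end{definition}

\begin{theorem}\label{th:main}
Fix a bounded density $\varphi$ on $[0,1)$ and either error criterion, and draw $\eps$ from $\varphi$.
\begin{enumerate}
\item[(a)] There is a designer, which does not depend on $\varphi$, whose expected loss on every channel with $n$ inputs is at most $\log\ln n-h_\varphi+o(1)$.
\item[(b)] Let $\delta>0$. Suppose that, for all large $n$, some designer has expected loss at most $\log\ln n-h_\varphi-\delta$ on every channel with $n$ inputs and at most $n$ outputs. Then P${}={}$NP.
\end{enumerate}
\end{theorem}

\section{The Case of a Fixed Error Level}
\label{sec:fixed}

To see what is gained by averaging over $\eps$, we first look at channels that are built for one error level.

\begin{example}\label{ex:fixed}
Fix a rational $\eps\in[0,1)$ and a simple graph $H$ on $n$ vertices. The inputs are the vertices. On input $x$, the channel outputs a common erasure symbol with probability $\eps$, and each edge incident to $x$ with probability $(1-\eps)/n$. With the remaining probability it outputs $x$ itself.
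\end{example}

\begin{lemma}\label{le:fixed}
For every fixed rational $\eps\in[0,1)$ and every $\delta>0$, it is NP-hard to approximate $M_\eps$ within a factor $n^{1-\delta}$, and $\bar M_\eps$ within a factor $n^{1/2-\delta}$.
\end{lemma}

\begin{IEEEproof}
Let $\alpha$ be the independence number of $H$. An independent set is a codebook with maximum error at most $\eps$. Conversely, in a code with maximum error at most $\eps$, each codeword other than the one that receives the erasure must receive all its incident edges. Hence $\alpha\le M_\eps\le\alpha+1$.

If $S$ spans $e(S)$ edges, then $f(S)=\eps+(1-\eps)(|S|-e(S)/n)$. Thus (\ref{eq:f}) forces $e(S)=O(n)$. Tur\'an's bound $\alpha\ge|S|^2/(|S|+2e(S))$ now gives $\alpha\le\bar M_\eps=O(\sqrt{n\alpha})$. Both claims follow because, for each $\delta'>0$, it is NP-hard to distinguish $\alpha\ge n^{1-\delta'}$ from $\alpha\le n^{\delta'}$~\cite{zuckerman}.
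\end{IEEEproof}

We will see in Section~\ref{sec:avg} that the exponent $1/2$ is optimal for $\eps>0$. At a fixed positive level, the worst-case loss is therefore about $\log n$ bits for maximum error and $\frac12\log n$ bits for average error. The example depends on the erasure using up exactly the error allowance. According to Theorem~\ref{th:main}, at a typical level the loss is exponentially smaller and the two criteria agree.

\section{The Case of Maximum Error Probability}
\label{sec:max}

The nodes of the graph $G_t$ of~\cite{clb} are the pairs $(x,D)$ with $x\in\cX$, $D\subseteq\cY$ and $W(D|x)\ge1-t$. Two nodes are adjacent if they have the same input or if their sets intersect. An independent set lists codewords together with disjoint decoding regions, and the independence number of $G_t$ is $M_t$. We relax the cliques that define this graph.

\begin{definition}
A {\it fractional code at level $t$} assigns nonnegative weights to the nodes of $G_t$, so that the nodes with any given input have total weight at most $1$, and the nodes whose set contains any given output have total weight at most $1$. Let $\alpha^*_t$ be the largest total weight of such a code.
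\end{definition}

The function $\alpha^*_t$ is nondecreasing, and $M_t\le\alpha^*_t\le n$.

\begin{theorem}\label{th:max}
For every channel and every $\eps\in(0,1)$,
\begin{equation}\label{eq:max}
M_\eps\ \ge\ \int_0^\eps\frac{(1-\eps)\,\alpha^*_t}{(1+\eps-2t)^2}\,dt .
\end{equation}
Given the channel and a rational $\eps$, one can find in polynomial time a code with maximum error at most $\eps$ whose size is at least $1-O(1/n)$ times the integral.
\end{theorem}

The proof has two steps. We first merge fractional codes of many levels into one code, and then show how to compute the fractional codes. The merging combines Feinstein's successive choice of decoding regions~\cite{feinstein} with the iterative packing technique of Parekh~\cite{parekh}. The noisiest level is served first, since its codewords can least afford to give up outputs. The schedule is set by
$$\Gamma(t)=\frac{\eps-t}{1+\eps-2t},\qquad -\Gamma'(t)=\frac{1-\eps}{(1+\eps-2t)^2}.$$
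On $[0,\eps]$, this function decreases from $\eps/(1+\eps)$ to $0$. For a positive integer $T$ and $1\le j\le\lfloor T\,\Gamma(0)\rfloor$, define $t_j\in[0,\eps)$ by $\Gamma(t_j)=j/T$.

\begin{lemma}\label{le:pack}
Suppose that, for each $j$, we are given a fractional code $z^j$ at level $t_j$ with total weight $|z^j|$. Then $G_\eps$ has an independent set of size at least $\frac1T\sum_j|z^j|$. It can be found in time polynomial in the size of the given data.
\end{lemma}

\begin{IEEEproof}
We maintain a probability distribution on independent sets of $G_\eps$, initially concentrated on the empty set. An independent set {\it uses} the inputs of its nodes and the outputs in their sets. In round $j=1,2,\dots$ we process the nodes in the support of $z^j$ one by one, and give the node $(x,D)$ the mass $p=z^j(x,D)/T$. We keep two invariants:
\begin{itemize}
\item the expected size of the independent set equals the total mass processed so far;
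\item the probability that a given input or output is used is at most the total mass of the processed nodes that contain it.
\end{itemize}

Consider the moment at which $(x,D)$ is processed in round $j$, and write $\Gamma=j/T$. Each round places mass at most $1/T$ on any symbol. Hence $x$ and each $y\in D$ are used with probability at most $\Gamma-p$.

Let $D'$ be the random set of unused outputs in $D$. Call the independent set {\it blocked} if it uses $x$ or if $W(D'|x)<1-\eps$. Put $\sigma=W(D|x)\ge1-t_j$. Then $\E\,W(D\setminus D'|x)\le(\Gamma-p)\sigma$, and Markov's inequality gives
$$\Pr[W(D'|x)<1-\eps]\le\frac{(\Gamma-p)\sigma}{\sigma-(1-\eps)}\le(\Gamma-p)\frac{1-t_j}{\eps-t_j}.$$
Consequently,
$$\Pr[\text{blocked}]\le(\Gamma-p)\Big(1+\frac{1-t_j}{\eps-t_j}\Big)=\frac{\Gamma-p}{\Gamma}\le1-p .$$

We may therefore select unblocked independent sets of total probability exactly $p$, splitting at most one atom of the distribution. To each of them we add its own pair $(x,D')$. This pair is a node of $G_\eps$, and it is adjacent to no node of that set. Both invariants are preserved.

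At the end, the largest set in the support has the required size. The number of atoms grows by at most one per node, and all probabilities are integer combinations of $1$ and the masses. Thus the procedure runs in polynomial time.
\end{IEEEproof}

Although $G_t$ can have exponentially many nodes, the standard multiplicative weights method~\cite{gk} finds a nearly optimal fractional code. We include the short argument.

\begin{lemma}\label{le:mwu}
For rational $t\in[0,1)$, a fractional code at level $t$ with weight at least $(1-3/n)\alpha^*_t$ can be found in polynomial time.
\end{lemma}

\begin{IEEEproof}
Put $\eta=1/n$, $m=|\cX|+|\cY|$ and $T'=n^2\lceil\log m\rceil$. We choose nodes one at a time. The {\it load} of a symbol is the number of chosen nodes that contain it, and its {\it price} is $(1+\eta)^{\text{load}}$. The price of a node is the sum of the prices of its symbols. Let $\Phi$ be the sum of the prices of all symbols. Averaging over an optimal fractional code shows that some node has price at most $\Phi/\alpha^*_t$.

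For each $x$, finding the cheapest $D$ with $W(D|x)\ge1-t$ is a minimum knapsack problem. A feasible solution whose cost is within a factor $1+\eta$ of the optimum can be found in time polynomial in the input size and $1/\eta$~\cite{gl}. We can thus choose a node that multiplies $\Phi$ by at most $1+\eta(1+\eta)/\alpha^*_t$.

Stop when some load reaches $T'$, after $N\le nT'$ steps, and give each choice the weight $1/T'$. This is a fractional code. From $(1+\eta)^{T'}\le m\exp(N\eta(1+\eta)/\alpha^*_t)$ we obtain
$$\frac{N}{T'}\ge\frac{\ln(1+\eta)-\eta^2}{\eta(1+\eta)}\,\alpha^*_t\ge(1-3\eta)\alpha^*_t .$$
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:max}]
As a function of $\Gamma=\Gamma(t)$, the quantity $\alpha^*_t$ is nonincreasing and at most $n$. Hence
$$\frac1T\sum_j\alpha^*_{t_j}\ \ge\ \int_0^\eps\alpha^*_t\,(-\Gamma'(t))\,dt-\frac nT .$$
Lemma~\ref{le:pack}, with optimal fractional codes and $T\to\infty$, gives (\ref{eq:max}). For the algorithm, take $T=n^2$ and use Lemma~\ref{le:mwu}. A code of size $1$ is always available, so the additive error $1/n$ is absorbed in the factor $1-O(1/n)$.
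\end{IEEEproof}

The integral in (\ref{eq:max}) must grow quickly wherever it lies far below $\alpha^*_\eps$, yet it never exceeds $n$. This limits the total size of the gap.

\begin{corollary}\label{co:max}
There is a designer for maximum error such that, for every channel and every $b\in[0,1-1/n]$,
\begin{equation}\label{eq:budget}
\int_0^b\frac{\alpha^*_\eps}{A_\eps}\,\frac{d\eps}{1-\eps}\ \le\ \ln n+O\Big(1+\ln\frac1{1-b}\Big).
\end{equation}
\end{corollary}

\begin{IEEEproof}
We may assume that $n$ is large. Run the algorithm of Theorem~\ref{th:max} at all multiples of $n^{-3}$ in $(0,1)$. Put $s=1-\eps$ and
$$J(\eps)=\int_0^\eps\frac{\alpha^*_t}{(1-t)^4}\,dt .$$
Since $1+\eps-2t=2(1-t)-s\le(1-t)^2/s$, the integral in (\ref{eq:max}) is at least $s^3J(\eps)$. For $\eps\le b$, rounding $\eps$ down to the grid lowers $s^3J(\eps)$ by at most $1/(n^2s)\le1/n$. Together with $A_\eps\ge1$, this gives
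$$A_\eps\ge(1-O(1/n))\,s^3\max\{1,J(\eps)\}.$$
The integrand of (\ref{eq:budget}) is therefore at most $(1+O(1/n))\,J'/\max\{1,J\}$ almost everywhere. As $J(b)\le n/(1-b)^3$, the integral of $J'/\max\{1,J\}$ is at most $1+\ln n+3\ln\frac1{1-b}$.
\end{IEEEproof}

\section{Complexity of Approximating the Capacity Curve}
\label{sec:hard}

Corollary~\ref{co:max} allows a channel a total ratio of about $\ln n$, measured against $d\eps/(1-\eps)$. We now show that a hard channel can distribute this total over the error levels in any prescribed continuous way. Let
$$b_n=1-1/\lfloor\sqrt{\log n}\rfloor .$$

\begin{theorem}\label{th:hard}
Let $g:[0,1]\to(0,\infty)$ be continuous, with $\int_0^1g<1$. There is a polynomial-time reduction that maps every sufficiently large SAT formula to a channel with $n$ inputs and at most $n$ outputs, and to a positive step function $\tau$ with rational breakpoints and values. Here $n$ is at least the size of the formula, and for all $\eps\in[0,b_n]$:
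\begin{itemize}
\item if the formula is satisfiable, then
$$M_\eps\ge\tau(\eps)\,(1-\eps)\,g(\eps)\ln n;$$
\item if it is not, then $\bar M_\eps\le\tau(\eps)$.
\end{itemize}
\end{theorem}

Because $M_\eps\le\bar M_\eps$, the theorem applies to both criteria. We prove it by first building a set system with precise control of overlaps, and then superposing copies of it at many scales.

\begin{definition}
A {\it projection game} consists of a bipartite multigraph $(U,V,E)$ without isolated vertices, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies the edge $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. The value $\val$ is the largest fraction of edges that one labeling satisfies. We write $\kappa=|E|$.
\end{definition}

We use the following theorem of Dinur and Steurer~\cite[Corollary~1.4]{ds}, which builds on~\cite{mr}. For every constant $c>0$, given a projection game of size $N$ with $|\Sigma|\le N$, it is NP-hard to distinguish $\val=1$ from $\val\le(\log N)^{-c}$. Their games may have edge weights. To remove them, replace an edge of normalized weight $w$ by $\lfloor2w|E|\rfloor$ parallel edges. This preserves value $1$ and at most doubles the value.

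The set system is a variant of the partition systems of Feige~\cite{feige} and Moshkovitz~\cite{moshkovitz}. What we need from it is the exact second-order term in the measure of a sparse union.

\begin{lemma}\label{le:sets}
Every projection game gives a probability space $(\Omega,\mu)$ and at most $\kappa|\Sigma|$ events $R_w$, each of probability $1/\kappa$, with two properties.
\begin{enumerate}
\item[(i)] If $\val=1$, then $\kappa$ of the events are pairwise disjoint.
\item[(ii)] For every set $Q$ of indices and every $\theta\in[0,\frac12]$,
$$\mu\Big(\bigcup_{w\in Q}R_w\Big)\le(1-\theta)\frac{|Q|}\kappa+\frac{\theta^2}2+36\theta^3+3\sqrt{\val}.$$
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $d_u$ and $d_v$ denote degrees, let $m_{uv}$ be the number of edges between $u$ and $v$, and let $u(e)$ be the endpoint of $e$ in $U$. Call a label $a$ {\it valid} for $u$ if $\pi_e(a)$ is defined for all edges $e$ at $u$ and agrees on parallel edges. For such a label we write $\pi_{uv}(a)$.

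For each $v\in V$, partition $[0,1)$ into half-open intervals $I_{v,e}$, one for each edge $e$ such that $u=u(e)$ is adjacent to $v$, with lengths
$$|I_{v,e}|=\frac{m_{uv}}{d_ud_v}\ge\kappa^{-2}.$$
These lengths sum to $1$. Take the least prime $q\ge\max\{3,|\Sigma|,\kappa^2\}$, and regard $\Sigma$ as a subset of $\mathbb F_q=\{0,\dots,q-1\}$.

A point of $\Omega$ is a triple $(v,P,\xi)$ with independent coordinates. The vertex $v$ has probability $d_v/\kappa$, $P$ is a uniform polynomial of degree at most $2$ over $\mathbb F_q$, and $\xi$ is uniform in $[0,1)$. For $\sigma\in\Sigma$, the real number
$$\zeta_\sigma=(P(\sigma)+\xi)/q$$
is uniform in $[0,1)$. Given $(v,\xi)$, these numbers are $3$-wise independent. For $w=(e,a)$, with $a$ valid for $u=u(e)$, let
$$R_w=\{v\text{ is adjacent to }u\text{ and }\zeta_{\pi_{uv}(a)}\in I_{v,e}\}.$$
Then $\mu(R_w)=\sum_v\frac{d_v}\kappa\frac{m_{uv}}{d_ud_v}=1/\kappa$.

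(i) Suppose that the labels $a_u$ and $\sigma_v$ satisfy all edges. Then each $a_u$ is valid, and the event with index $(e,a_{u(e)})$ says that $\zeta_{\sigma_v}\in I_{v,e}$. These $\kappa$ events are disjoint.

(ii) We may assume that $|Q|\le2\kappa$, as otherwise the right side exceeds $1$. Let $L_e=\{a:(e,a)\in Q\}$. Let $I'_{v,\sigma}$ be the union of the intervals $I_{v,e}$ for which $\sigma\in\pi_{u(e)v}(L_e)$, and put $\beta_v=\max_\sigma|I'_{v,\sigma}|$. The union in (ii) is the union over $\sigma$ of the events $\{\zeta_\sigma\in I'_{v,\sigma}\}$.

Let $p_\sigma$ be the probabilities of these events given $(v,\xi)$, and let $p=\sum_\sigma p_\sigma$. Then $\E\,p\le|Q|/\kappa$. Every $I_{v,e}$ has length at least $1/q$, so $p_\sigma\le2\beta_v$. We claim that the conditional probability of the union is at most
\begin{equation}\label{eq:cond}
(1-\theta)p+\theta^2/2+36\theta^3+2\beta_v .
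\end{equation}
This is clear if $p\ge2$. If $p<2$, Bonferroni's inequality and $3$-wise independence give the bound
$$p-\frac{p^2-\sum_\sigma p_\sigma^2}2+\frac{p^3}6\ \le\ p-\frac{p^2}2+\frac{p^3}6+2\beta_v .$$
For $p\le6\theta$, the expression $\theta p-p^2/2+p^3/6$ is at most $\theta^2/2+36\theta^3$. For $6\theta<p<2$, it is at most $\theta p-p^2/6\le0$. This proves (\ref{eq:cond}).

It remains to bound $\E\beta_v$. Let $\sigma_v$ attain the maximum in $\beta_v$. Draw $e$ uniformly from $E$, and then draw a uniform edge $(u,v)$ at $u=u(e)$. The pair $(e,v)$ has probability $\frac{d_v}\kappa|I_{v,e}|$. Hence $\E\beta_v=\E\chi$, where $\chi$ is the indicator of $\sigma_v\in\pi_{uv}(L_e)$.

Now label each $v$ by $\sigma_v$. Let each $u$ choose a uniform incident edge $e$, and then a uniform label in $L_e$ (any label if $L_e$ is empty). The expected fraction of satisfied edges is at least $\E[\chi/|L_e|]$, where $0/0=0$. By the Cauchy--Schwarz inequality,
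$$(\E\chi)^2\le\E\big[\chi/|L_e|\big]\cdot\E|L_e|\le\val\cdot\frac{|Q|}\kappa\le2\,\val .$$
Taking expectations in (\ref{eq:cond}) completes the proof.
\end{IEEEproof}

We next give each error level its own family of inputs. The noisier families are larger, and all families compete for the same outputs.

\begin{lemma}\label{le:channel}
Fix a polynomial $k$ with rational coefficients such that $k(0)>0$, $k(1)<1$ and $k'>0$ on $[0,1]$. Put
$$\lambda(\eps)=(1-\eps)\,k'(\eps)\ln n .$$
There is $\delta_0>0$ with the following property. Given a large $n$ and a projection game with $\kappa,|\Sigma|\le n^{\delta_0}$, one can construct in time polynomial in $n$ a channel with $n$ inputs and at most $n$ outputs such that, uniformly in the game and in $\eps\in[0,b_n]$:
\begin{enumerate}
\item[(i)] if $\val=1$, then $M_\eps\ge(1-o(1))\,\kappa n^{k(\eps)}$;
\item[(ii)] if $\val\le\ell^{-5}$, then $\bar M_\eps\le(1+o(1))\,\kappa n^{k(\eps)}/\lambda(\eps)$.
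\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $L=\lceil\log n\rceil^2$. For $0\le i<L$, put $t_i=i/L$ and let $N_i$ be an integer within $1$ of $n^{k(t_i)}$. Let $\nu$ be the product of $\mu$ and the uniform measure on $[0,1)$. The inputs are the triples $x=(i,c,w)$ with $0\le c<N_i$, and we put
$$B_x=R_w\times\Big[\frac c{N_i},\frac{c+1}{N_i}\Big),\qquad\nu(B_x)=\frac1{\kappa N_i}.$$
On input $x$, the channel outputs a common erasure symbol with probability $t_i$. Otherwise it outputs a point drawn from $\nu$ conditioned on $B_x$.

To make the output finite, cut the range of $\xi$ at the fractional parts of $q$ times the endpoints of the intervals $I_{v,e}$, and cut the last coordinate at all points $c/N_i$. The channel reports $v$, $P$ and the two resulting cells. Every $B_x$ is a union of such output cells, and all transition probabilities are rational. Both alphabets have size at most $(2\kappa|\Sigma|)^{O(1)}Ln^{k(1)}$, which is at most $n$ for a small enough $\delta_0$. We add inputs that are always erased until there are exactly $n$.

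(i) Let $t_i\le\eps<t_i+1/L$. Take the inputs $(i,c,w)$, where $c$ is arbitrary and $w$ runs over $\kappa$ disjoint events. Their sets $B_x$ are disjoint, so only an erasure can cause an error. Their number is $\kappa N_i=(1-o(1))\kappa n^{k(\eps)}$.

(ii) Put $s=1-\eps$ and $\lambda=\lambda(\eps)$. Since $\eps\le b_n$,
$$1/s=O(\sqrt\ell),\qquad\lambda=\Omega(\sqrt\ell),\qquad\lambda=O(\ell).$$
For $x=(i,c,w)$, let $s_x=1-t_i$ and $F_x=s_x\kappa N_i$. For the added inputs let $F_x=0$. Apart from the erasure, the output of $x$ has density $F_x$ on $B_x$ with respect to $\nu$. Thus every codebook $S$ satisfies
\begin{equation}\label{eq:layer}
f(S)\le1+\int_0^\infty\nu\Big(\bigcup_{x\in S:\,F_x>z}B_x\Big)dz .
\end{equation}
Set
$$Z=s\kappa n^{k(\eps)},\quad z_0=\frac Z{\ell^3},\quad\theta(z)=\frac1\lambda\max\Big\{0,\ln\frac Zz\Big\}.$$
For $z<z_0$ we bound the integrand in (\ref{eq:layer}) by $1$, and for $z>Z$ we use the union bound. For $z_0\le z\le Z$ we have $\theta(z)\le3(\ln\ell)/\lambda\le\frac12$. There we fix the last coordinate, apply Lemma~\ref{le:sets}(ii) with $\theta(z)$, and integrate over that coordinate. The result is
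\begin{equation}\label{eq:dual}
f(S)\le\Delta+\sum_{x\in S}c_x,
\end{equation}
where
\begin{align*}
\Delta&=1+z_0+\int_{z_0}^Z\Big(\frac{\theta(z)^2}2+36\theta(z)^3+3\ell^{-5/2}\Big)dz,\\
c_x&=\nu(B_x)\int_{z_0}^{F_x}(1-\theta(z))\,dz\qquad\text{if }F_x>z_0,
\end{align*}
and $c_x=0$ if $F_x\le z_0$. We have $\int_0^Z\ln^j(Z/z)\,dz=j!\,Z$, $Z\ge sn^{k(0)}$ and $\lambda=O(\ell)$. Hence
\begin{equation}\label{eq:Delta}
\Delta\le(1+o(1))\,Z/\lambda^2 .
\end{equation}

We claim that, uniformly in $x$,
\begin{equation}\label{eq:cx}
c_x\le s\Big(1-\frac{1-o(1)}\lambda\Big).
\end{equation}
This is clear if $F_x\le z_0$. Otherwise let $d=s_x-s=\eps-t_i$. If $d\le-s/\lambda$, then (\ref{eq:cx}) follows from $c_x\le s_x$. So assume that $F_x>z_0$ and $d>-s/\lambda$, and put $r=\ln(Z/F_x)<3\ln\ell$. By the choice of $N_i$,
\begin{equation}\label{eq:r}
r=\ell\,\big(k(\eps)-k(\eps-d)\big)-\ln(1+d/s)+o(1),
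\end{equation}
and $|\ln(1+d/s)|\le2|d|/s=O(\sqrt\ell\,|d|)$.

If $d<0$, then $|d|\le s/\lambda=O(1/\ell)$. If $d\ge0$, then (\ref{eq:r}) and $r<3\ln\ell$ give $d=O((\ln\ell)/\ell)$, because $k'$ is bounded away from $0$. In both cases, Taylor's formula in (\ref{eq:r}) yields $r=\lambda d/s+o(1)$. Therefore $|r|=O(\ln\ell)$ and
\begin{equation}\label{eq:sx}
s_x=s\Big(1+\frac{r+o(1)}\lambda\Big).
\end{equation}
Next, $\theta(z)\ge\lambda^{-1}\ln(Z/z)$ for all $z$, and the integral of $1-\lambda^{-1}\ln(Z/z)$ over $[0,z_0]$ equals $z_0(1-(1+3\ln\ell)/\lambda)\ge0$. Hence
\begin{equation}\label{eq:cx2}
c_x\le\nu(B_x)\int_0^{F_x}\Big(1-\frac1\lambda\ln\frac Zz\Big)dz=s_x\Big(1-\frac{1+r}\lambda\Big).
\end{equation}
When (\ref{eq:sx}) is substituted into (\ref{eq:cx2}), the terms $r/\lambda$ cancel. Since $(1+|r|)^2=o(\lambda)$, we obtain (\ref{eq:cx}).

Finally, if $S$ has average error at most $\eps$, then $f(S)\ge s|S|$. By (\ref{eq:dual}), (\ref{eq:Delta}) and (\ref{eq:cx}), we conclude that $|S|\le(1+o(1))Z/(s\lambda)$, which is (ii).
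\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:hard}]
Choose a rational $\eta>0$ with $(1+3\eta)\int_0^1g<1$. By the Weierstrass theorem, there is a polynomial $k$ as in Lemma~\ref{le:channel} with $(1+2\eta)g\le k'\le(1+3\eta)g$ on $[0,1]$.

Apply the theorem of Dinur and Steurer with $c=6$, and remove the weights. Let $n$ be a sufficiently large fixed power of the size $N$ of the game. For large formulas we then have $\kappa,|\Sigma|\le n^{\delta_0}$ and $2(\log N)^{-6}\le\ell^{-5}$, so Lemma~\ref{le:channel} applies.

On $[t_i,t_i+1/L)$, let $\tau$ be a rational number within a factor $1\pm1/\ell$ of $(1+\eta)\kappa n^{k(t_i)}/\lambda(t_i)$. On each such interval that meets $[0,b_n]$, both $n^{k(\eps)}$ and $\lambda(\eps)$ vary by a factor $1+o(1)$. For an unsatisfiable formula, part (ii) of the lemma gives $\bar M_\eps\le\tau(\eps)$. For a satisfiable one, part (i) gives
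$$\frac{M_\eps}{\tau(\eps)}\ge\frac{1-o(1)}{1+\eta}\,\lambda(\eps)\ge(1-\eps)g(\eps)\ln n .$$
\end{IEEEproof}

\section{The Case of Average Error Probability}
\label{sec:avg}

For average error, the appropriate relaxation is the meta-converse in the linear programming form of Matthews~\cite{matthews}. We truncate it at $n$, since codebooks are subsets of $\cX$.

\begin{definition}
Let $K_\eps$ be the maximum of $\sum_xp_x$ subject to $0\le r_{xy}\le p_x$, $\sum_xr_{xy}\le1$ for all $y$, $\sum_xp_x\le n$, and
$$\sum_{x,y}W(y|x)\,r_{xy}\ge(1-\eps)\sum_xp_x .$$
\end{definition}

Every code gives a feasible point with entries $0$ and $1$, so $\bar M_\eps\le K_\eps$. The {\it greedy designer} is the algorithm of~\cite{bf}. It starts from $S_0=\emptyset$, with $f(S_0)=0$, and forms $S_{j+1}$ by adding to $S_j$ a new input that maximizes $f$. It lists $S_1,\dots,S_n$ with maximum likelihood decoders. The analysis in~\cite{bf} compares all steps with one solution of the linear program. We let the solution change along the way.

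\begin{theorem}\label{th:avg}
For every channel and every $\eps\in[0,1)$, the greedy designer satisfies
\begin{equation}\label{eq:avg}
A_\eps\ \ge\ \min\Big\{n,\ 1+\Big\lfloor\int_0^\eps\frac{K_t}{1-t}\,dt\Big\rfloor\Big\}.
\end{equation}
Consequently, for every $b\in[0,1)$,
\begin{equation}\label{eq:budget2}
\int_0^b\frac{K_\eps}{A_\eps}\,\frac{d\eps}{1-\eps}\ \le\ \ln n+1+\ln\frac1{1-b}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $\psi$ interpolate the values $\psi(j)=f(S_j)$ linearly on $[0,n]$, and let it be constant beyond $n$. The gain in $f$ from adding a given input can only decrease as the codebook grows. Thus $\psi$ is concave and nondecreasing, with $\psi(0)=0$ and $\psi(1)=1$. Write $\psi'$ for its right derivative.

We start from the inequality of~\cite[Lemma~3.2]{bf}. Put $w_y=\max_{x\in S_j}W(y|x)$, with $w_y=0$ if $j=0$. An optimal solution for $K_\eps$ gives
\begin{align*}
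(1-\eps)K_\eps&\le\sum_yw_y+\sum_xp_x\sum_y\max\{0,W(y|x)-w_y\}\\
&\le\psi(j)+K_\eps\psi'(j).
\end{align*}
Hence, for all real $u\ge0$ and all $\eps$,
\begin{equation}\label{eq:greedy}
\psi'(u)\ge1-\eps-\psi(u)/K_\eps .
\end{equation}

Let $m(\eps)$ be the largest $u$ with $\psi(u)\ge(1-\eps)u$. Equality holds at $u=m(\eps)$, the function $m$ is nondecreasing, and $m(0)\ge1$. Take $\eps_0<\eps$, and write $u_0=m(\eps_0)$, $u=m(\eps)$ and $s=1-\eps$. Concavity and (\ref{eq:greedy}) give
\begin{align*}
s(u-u_0)-(\eps-\eps_0)u_0&=\psi(u)-\psi(u_0)\\
&\ge s\,(1-u/K_\eps)(u-u_0).
\end{align*}
After rearranging,
$$\frac{u-u_0}{\eps-\eps_0}\ge\frac{u_0}u\cdot\frac{K_\eps}{1-\eps}.$$
Thus $m'(\eps)\ge K_\eps/(1-\eps)$ wherever $m$ is differentiable. A nondecreasing function is differentiable almost everywhere, and it grows by at least the integral of its derivative. So $m(\eps)\ge1+I(\eps)$, where $I(\eps)$ is the integral in (\ref{eq:avg}). By concavity, $S_j$ satisfies (\ref{eq:f}) for all $1\le j\le\min\{n,m(\eps)\}$. This proves (\ref{eq:avg}).

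Where $I(\eps)<n-1$, the integrand in (\ref{eq:budget2}) is at most $I'/(1+\lfloor I\rfloor)$ almost everywhere. This part contributes at most $\sum_{j=1}^{n-1}1/j\le1+\ln n$. Elsewhere $A_\eps=n\ge K_\eps$, and the contribution is at most $\ln\frac1{1-b}$.
\end{IEEEproof}

To compare (\ref{eq:avg}) with the two-level bound of~\cite{bf}, fix $\eps\in(0,1)$ and consider a steep curve $K_t=Ke^{-\lambda(\eps-t)/(1-\eps)}$ with $K\gg\lambda\gg1$. The bound of~\cite{bf}, applied at the level $t=\eps-(1-\eps)u/\lambda$, gives about $2ue^{-u}K/\lambda$ codewords. This is at most $(2/e)K/\lambda$. Our bound gives about $K/\lambda$, and Lemma~\ref{le:channel} exhibits the same constant. For flat curves the bound of~\cite{bf} is the better one.

We can also settle the claim made after Lemma~\ref{le:fixed}. From (\ref{eq:greedy}) and $\psi(i)\le i$ we get, for $1\le j\le n$,
$$\psi(j)\ge(1-\eps)j+\eps-\frac{j(j-1)}{2K_\eps}.$$
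Hence $A_\eps\ge\sqrt{\eps K_\eps}$, and the greedy ratio at any level $\eps>0$ is at most $\sqrt{n/\eps}$.

\section{The Case of a Random Error Level}
\label{sec:random}

We now combine the integral bounds with the hardness result.

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
(a) Use the designer of Corollary~\ref{co:max} or of Theorem~\ref{th:avg}. Let $\rho(\eps)$ be $\alpha^*_\eps/A_\eps$ or $K_\eps/A_\eps$, respectively. Then $1\le\rho\le n$, and the loss is at most $\log\rho$. Put $b=1-\ell^{-2}$, so that $\Pr[\eps>b]=O(\ell^{-2})$. By Jensen's inequality and (\ref{eq:budget}) or (\ref{eq:budget2}),
\begin{align*}
\E\Big[\log\frac{\rho(\eps)}{(1-\eps)\varphi(\eps)}\,\Big|\,\eps\le b\Big]
&\le\log\frac{\ell+O(\ln\ell)}{\Pr[\eps\le b]}\\
&=\log\ell+o(1).
\end{align*}
The conditional expectation of $\log((1-\eps)\varphi(\eps))$ tends to $-h_\varphi$. The event $\eps>b$ contributes $O(\ell^{-2}\log n)=o(1)$ to $\E\log\rho$. Therefore
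\begin{equation}\label{eq:upper}
\E\log\rho(\eps)\le\log\ln n-h_\varphi+o(1).
\end{equation}

(b) We first choose a positive continuous $g$ with $\int_0^1g<1$ and $\E\log g(\eps)\ge\E\log\varphi(\eps)-\delta/2$. To do so, take a small $\eta>0$ and approximate $(1-2\eta)\varphi+\eta$ in $L^1$ by a continuous function that is at least $\eta$. This works because $\varphi$ is bounded and the logarithm is Lipschitz on $[\eta,\infty)$. Since $\Pr[\eps>b_n]=O(\ell^{-1/2})$, for large $n$ we have
\begin{equation}\label{eq:lower}
\int_0^{b_n}\varphi(\eps)\log\big((1-\eps)g(\eps)\ell\big)\,d\eps>\log\ell-h_\varphi-\delta .
\end{equation}

Run the assumed designer on the channel of Theorem~\ref{th:hard}, and accept if $A_\eps>\tau(\eps)$ for some $\eps\in[0,b_n]$. This compares two explicit step functions, so it takes polynomial time. An unsatisfiable formula is never accepted. If a satisfiable formula were rejected, the loss would be at least $\log((1-\eps)g(\eps)\ell)$ on $[0,b_n]$, and it is nonnegative elsewhere. By (\ref{eq:lower}), this contradicts the assumption on the designer. Hence the test decides SAT.
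\end{IEEEproof}

The same tools determine how hard one channel can be on a whole interval.

\begin{corollary}\label{co:interval}
Fix $0\le a<b<1$ and either error criterion, and put $c=1/\ln\frac{1-a}{1-b}$. There is a designer that, on every channel, has ratio at most $(c+o(1))\ln n$ at some $\eps\in[a,b)$. Unless P${}={}$NP, this fails for every constant $c'<c$.
\end{corollary}

\begin{IEEEproof}
The interval has measure $1/c$ with respect to $d\eps/(1-\eps)$, so the first claim follows from (\ref{eq:budget}) and (\ref{eq:budget2}). For the second, take a positive $c''$ with $c'<c''<c$. Apply the test above with a function $g$ that equals $c''/(1-\eps)$ on $[a,b]$ and has integral less than $1$.
\end{IEEEproof}

For $[0,1/3)$ we get $c\ln n=\log_{3/2}n$. Among channels that, like the one in~\cite{clb}, are hard for all $\eps<1/3$ at once, this is asymptotically the largest possible factor of inapproximability.

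Our last result needs no complexity assumption. Cubitt, Leung, Matthews and Winter~\cite{clmw} showed that entanglement can help in one use of a classical channel, and related this to games that entangled players win with certainty. We feed such a game into Lemma~\ref{le:channel}. Let $M^{\mathrm{E}}_\eps$ be the largest number of messages, at most $n$, that can be sent with average error at most $\eps$ when the sender and the receiver share an entangled state.

\begin{corollary}\label{co:ent}
Let $\eps$ be drawn from a fixed bounded density $\varphi$. The supremum of $\E\log(M^{\mathrm{E}}_\eps/\bar M_\eps)$ over channels with $n$ inputs is
$$\log\ln n-h_\varphi+o(1).$$
The same holds with non-signalling assistance in place of entanglement, and with $K_\eps$ in place of $M^{\mathrm{E}}_\eps$.
\end{corollary}

\begin{IEEEproof}
Matthews~\cite{matthews} showed that a non-signalling code with $M\le n$ messages and average error at most $\eps$ gives a feasible point for $K_\eps$ with $\sum_xp_x=M$. Entanglement-assisted codes are non-signalling. All three upper bounds therefore follow from (\ref{eq:upper}), and it suffices to prove the lower bound for $M^{\mathrm{E}}_\eps$.

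In the magic square game~\cite{chtw}, one player assigns bits of prescribed parity to a row or column of a $3\times3$ array, and the other must reproduce the bit in one of its cells. This is a projection game with $\val<1$ that entangled players win with certainty. By Raz's theorem~\cite{raz}, its $r$-fold parallel repetition has value $2^{-\Omega(r)}$. A suitable $r=O(\ln\ell)$ gives a game with $\val\le\ell^{-5}$ and size $\ell^{O(1)}$. It still has a perfect entangled strategy, whose answers on the side $U$ are valid labels. Take $g$ as in (\ref{eq:lower}) and $k$ as in the proof of Theorem~\ref{th:hard}, and form the channel of Lemma~\ref{le:channel}.

Let $t_i\le\eps<t_i+1/L$. To send one of the $\kappa N_i$ messages $(e,c)$, the sender plays the strategy on the question $u(e)$, obtains a label $a$, and transmits $(i,c,(e,a))$. If there is no erasure, the receiver sees a neighbor $v$ of $u(e)$. Playing the strategy on $v$ gives $\sigma=\pi_{u(e)v}(a)$ with certainty. The interval $I_{v,e}$ that contains $\zeta_\sigma$ then reveals $e$, and the last coordinate reveals $c$. Thus $M^{\mathrm{E}}_\eps\ge\kappa N_i$.

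By Lemma~\ref{le:channel}(ii), $M^{\mathrm{E}}_\eps/\bar M_\eps\ge(1-\eps)g(\eps)\ell$ on $[0,b_n]$ for all large $n$. The ratio is at least $1$ elsewhere. Now (\ref{eq:lower}) gives the lower bound, since $\delta>0$ is arbitrary.
\end{IEEEproof}

\section{Conclusions}
\label{sec:conclu}

At a fixed error level, the size of the best one-shot code is NP-hard to approximate within a power of $n$. A single channel cannot sustain this difficulty across error levels. When the level is drawn from a fixed bounded density, the optimal guarantee for polynomial-time designers is an expected loss of $\log\ln n-h_\varphi+o(1)$ bits under both error criteria, unless P${}={}$NP. For average error, the same expression measures the worst expected gap of the meta-converse truncated at $n$, and entanglement attains it.

Two questions remain. The kernel in (\ref{eq:max}) is sharp for steep curves, and we do not know the best bound for maximum error when $\alpha^*_t$ varies slowly. We have also kept the density fixed as $n$ grows. It would be interesting to know how narrow it can become before the entropy formula fails.

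\end{document}
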